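# Alternating Server Selection and Routing with a Client-Independent Convergence Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—A geo-replicated service maps requests to data centers and routes responses over ISP links. Narayana, Jiang, Rexford and Chiang let the two systems take turns minimizing a common objective, with fixed penalties in place of link capacities. Their theorem asserts convergence to the optimum of this relaxation, without a rate. We show that the alternation can stall under piecewise-linear penalties, and can need $\Omega(1/\varepsilon)$ rounds under smooth ones.**

**We then show that the same two subproblems converge much faster if each link retunes its penalty from its own load. Consider any feasible instance with linear per-request costs, convex Lipschitz link costs, hard link capacities, and upper and lower bounds on each data center's traffic. Suppose there are $m$ links, at most $d$ per data center. Then $O(dm^2\log^2(2m/\varepsilon))$ rounds of exact best responses bring both the normalized excess cost and the total overload down to $\varepsilon$. The bound does not depend on the number of clients, the demands or the capacities. A momentum variant, which changes the mapping step, takes $O(m\sqrt{d\log N}\log^2(2m/\varepsilon))$ rounds for at most $N\ge3$ clients.**

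## I. Introduction

An online service provider controls its wide-area traffic through two systems. *Mapping* divides each client's requests among data centers. *Routing* divides the responses among the links of each data center. The systems are often run separately, although link capacities couple their decisions.

Narayana *et al.* [1] formulate the joint problem, **GLOBAL**, and observe that alternating best responses can get stuck at a capacity constraint. They therefore pass to a relaxation, **GLOBAL**$_\Phi$, in which a fixed convex penalty $\Phi$ replaces each capacity. Their Theorem 1 states that alternating between mapping and routing converges to an optimum of the relaxation. It does not enforce the capacities or bound the number of rounds.

Other distributed methods work with the joint traffic variables [2], [3]. The known linear rates for such splitting methods have constants that depend on the instance [3], [4]. First-order methods with explicit bounds for network linear programs exist [5], [6], but their iteration bounds grow polynomially with the number of clients. This is the large parameter: the experiments in [1] have 49 links and 24,530 clients.

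Our goal is to keep the two subproblems of [1], restore the capacities, and bound the number of rounds by the size of the provider's own network. We make three contributions.

**Limits of fixed penalties.** On three links, the algorithm of [1] can stop at a suboptimal point if $\Phi$ is piecewise linear. It can take $\Omega(1/\varepsilon)$ rounds if $\Phi$ is smooth (§II).

**A client-independent convergence theorem.** Each link keeps one price, and all links stiffen and soften their penalties on a fixed schedule. On every feasible instance of the model in §III, exact alternation then reaches normalized excess cost and overload at most $\varepsilon$ in $O(dm^2\log^2(2m/\varepsilon))$ rounds (§IV). This covers both **GLOBAL** and **GLOBAL**$_\Phi$, including nonsmooth $\Phi$. To our knowledge, no earlier bound for separate mapping and routing is both polylogarithmic in $1/\varepsilon$ and uniform over clients and data.

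**Dependence on the network size.** Momentum in the mapping step makes the bound nearly linear in $m$ for bounded $d$. If clients may be restricted to subsets of the links, deterministic schemes that only retune penalties link by link need $\Omega(m)$ rounds to reach accuracy $1/(2m)$ (§V).

## II. Coordinating with Fixed Penalties

Consider one client with unit demand. Data center A has links 1 and 2, and data center B has link 3. The unit costs are $p_1,p_2,p_3$, and only link 1 has a penalty. Mapping sends a fraction $\alpha$ to A, and routing sends a fraction $\beta$ of that traffic over link 1.

**A breakpoint can stop the alternation.** Let $\Phi_1(z)=(z-\frac14)^+$ and $(p_1,p_2,p_3)=(0,a,\frac14)$, with $0<a<\frac14$. Start from any $\alpha_0\in(\frac14,1)$. The unique best routing fills link 1 to its breakpoint, so $\beta=1/(4\alpha_0)>\frac14$. Mapping then minimizes
$$\alpha(1-\beta)a+\tfrac14(1-\alpha)+(\alpha\beta-\tfrac14)^+ .$$
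The slope is $(1-\beta)a-\frac14<0$ to the left of $\alpha_0$, and $(1-\beta)a-\frac14+\beta>0$ to the right. Hence the mapping never moves. The cost stays above $(1-\alpha_0)/4$, whereas $\alpha=1,\beta=\frac14$ costs $3a/4$. The ratio is unbounded as $a\to0$.

Both data centers carry traffic, so the no-traffic refinement of [1] is never used. Theorem 1 of [1] thus needs a further hypothesis, such as differentiability, which piecewise-linear penalties do not satisfy. This observation concerns the published statement; we have not examined the proof in the extended version.

**A smooth penalty can make the alternation slow.** Let $\Phi_1(z)=z^2/2$ and $(p_1,p_2,p_3)=(0,\frac14,\frac14+8\varepsilon)$, with $\varepsilon$ small. Start from $\alpha_0=\frac12$. Routing again chooses $\beta=1/(4\alpha_t)\ge\frac14$. The mapping objective has derivative $\beta^2(\alpha-\alpha_t)-8\varepsilon$, so
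$$\alpha_t\le\alpha_{t+1}\le\alpha_t+128\varepsilon.$$
Even with its best routing, a mapping $\alpha\ge\frac14$ costs $8\varepsilon(1-\alpha)$ more than $\alpha=1$. The excess cost is therefore at least $2\varepsilon$ for all $t\le1/(512\varepsilon)$. This order is tight for penalties with a Lipschitz derivative (Appendix B).

## III. Network & Optimization Models

### A. Mapping and Routing Decisions

**Network.** Data center $i$ owns a set $J_i$ of links. There are $m$ links in total, and $|J_i|\le d$. Client $c\in C$ has volume $v_c>0$, scaled so that $\sum_cv_c=1$. A client may be restricted to a subset of the links, in which case the variables it cannot use are omitted. In [1], all links are usable.

**Decisions.** Mapping chooses proportions $\alpha_{ic}$, and routing chooses proportions $\beta_{ijc}$ for $j\in J_i$. They determine the traffic volumes
$$y_{ic}=v_c\alpha_{ic},\qquad x_{jc}=\beta_{ijc}\,y_{ic},\qquad z_j=\sum_cx_{jc}.$$
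We abbreviate the middle relation as $x=\beta y$. We write $y(x)$ and $z(x)$ for the mapping and link loads of $x$.

**Policies.** The split ratios and request caps of [1] confine each total $\sum_cy_{ic}$ to an interval. Let $Y$ be the set of $y\ge0$ that respect these intervals and satisfy $\sum_iy_{ic}=v_c$. Let $X=\{x\ge0:y(x)\in Y\}$.

### B. Joint Optimization

Let $p_{jc}$ be the unit cost of serving $c$ over link $j$, combining price and weighted latency. Let each $\Phi_j$ be convex and Lipschitz on $[0,1]$. The problem is

**JOINT**
$$\text{minimize}\quad \mathrm{obj}(x)=\langle p,x\rangle+\sum_j\Phi_j(z_j)\qquad\text{subject to}\quad x\in X,\quad z_j\le \mathrm{cap}_j\ \ \forall j.$$

Taking $\Phi=0$ gives **GLOBAL**. Taking every $\mathrm{cap}_j=1$ gives **GLOBAL**$_\Phi$. We assume that **JOINT** is feasible and call its value OPT.

We choose the cost unit so that $0\le p_{jc}\le1$ and every $\Phi_j$ is 1-Lipschitz. We extend $\Phi_j$ to a convex 1-Lipschitz function on $\mathbb R$. Since accuracy enters our upper bounds through a logarithm, so does this rescaling.

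Define $\mathrm{over}(x)=\sum_j(z_j-\mathrm{cap}_j)^+$. A point $x\in X$ is **$\varepsilon$-optimal** if
$$\mathrm{obj}(x)\le\mathrm{OPT}+\varepsilon\qquad\text{and}\qquad\mathrm{over}(x)\le\varepsilon.$$
Such a point meets all demands and mapping policies exactly.

## IV. Distributed Algorithm

We first design the link penalties (§IV-A), and then give the algorithm and its guarantee (§IV-B).

### A. Avoiding Stalls and Slow Progress

A stiff penalty enforces a capacity but makes traffic hard to move. A soft penalty lets traffic move but permits overload. We use both in turn, and let a price carry information from one regime to the other.

First, fold the capacity into the link cost:
$$\varphi_j(w)=\Phi_j(w)+(4m+1)(w-\mathrm{cap}_j)^+ .$$
Given a *price* $\lambda_j$ and a *stiffness* $\rho>0$, link $j$ announces the penalty
$$\Psi_j(z)=\min_{w\in\mathbb R}\Big\{\varphi_j(w)+\lambda_j(z-w)+\frac\rho2(z-w)^2\Big\}.\tag{1}$$
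This is the shifted Moreau envelope used in the method of multipliers [7]. We call the unique minimizer $w$ the *target* for load $z$. By standard properties of the envelope, $\Psi_j$ is convex, its derivative is $\rho$-Lipschitz, and
$$\Psi_j'(z)=\lambda_j+\rho(z-w)\in\partial\varphi_j(w).\tag{2}$$

The stiffness follows a schedule with an integer parameter $T$. Round 0 has $\rho=1$. Later rounds are grouped into *sweeps* $k=1,2,\dots$. During sweep $k$, the stiffness falls from $2^{k-1}$ to $2^{-k}$ and then rises to $2^k$, changing by a factor $2^{\pm1/(2T)}$ per round. Sweep $k$ thus ends with round
$$t_k=2T(2k^2+k).$$

### B. Distributed Mapping and Routing

Set $T=500dm^2$ and $\sigma=1/T$. Start with $\lambda=0$ and any decisions that satisfy the mapping policies. In each round both systems minimize
$$F(x)=\langle p,x\rangle+\sum_j\Psi_j(z_j).$$

1. **ROUTING.** Given $\alpha$, each data center minimizes its part of $F$ over its own $\beta$. If client $c$ sends it no traffic, it assigns $c$ to a link minimizing $p_{jc}+\Psi_j'(z_j)$ at the resulting loads.
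2. **MAPPING.** Given $\beta$, the mapping system minimizes $F(\beta y)$ over $y\in Y$.
3. **Price update.** Each link sets $\lambda_j\leftarrow(1-\sigma)\lambda_j+\sigma\Psi_j'(z_j)$, using its load after step 2.

Steps 1 and 2 are the subproblems of [1], with $\Psi$ in place of $\Phi$. The rule for clients without traffic is Gallager's marginal-cost condition [8], which [1] approximates by a small fictitious demand, following [9]. Step 3 is a moving average of the link's own marginal penalty. The schedule uses only $m$, $d$ and the round number.

**Theorem 1:** *Suppose **JOINT** is feasible and normalized as in §III, and steps 1 and 2 are solved exactly, with ties broken arbitrarily. Then the decisions after round $t_k\le3000\,dm^2k^2$ are $(2000\,m^3\,2^{-k})$-optimal. In particular, for $0<\varepsilon<1$, the algorithm finds $\varepsilon$-optimal decisions in*
$$O\big(dm^2\log^2(2m/\varepsilon)\big)$$
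*rounds, where the hidden constant is absolute.*

The proof is in Appendices A–C. It tracks two errors, one in the traffic and one in the prices. A soft penalty makes the first small, and a stiff penalty makes the second small. Two differently weighted sums of these errors are both nonincreasing. Passing from one sum to the other at the extremes of a sweep gives a contraction.

The guarantee applies at the ends of sweeps, so those are the decisions to deploy. Intermediate rounds may overload links. Under either of two further assumptions, the final overload can be removed as well (Appendix C).

**Corollary 1:** *Assume the hypotheses of Theorem 1.*

*(a) Suppose the instance stays feasible when every capacity is lowered by a known $\gamma\in(0,1)$. Then $O(dm^2\log^2(2m/(\gamma\varepsilon)))$ rounds give decisions with no overload and cost at most $\mathrm{OPT}+\varepsilon$.*

*(b) Suppose $\Phi=0$ and the optimal $x$ is unique. Suppose also that all volumes, capacities, policy bounds and unit costs are multiples of $1/Q$, for a known integer $Q$. Then $O(dm^2\log^2(2mQ))$ rounds, followed by rounding each $y_{ic}$ and $x_{jc}$ to the nearest multiple of $1/Q$, give the exact optimum of **GLOBAL**.*

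## V. Dependence on the Network Size

**Momentum reduces the number of rounds.** After solving **ROUTING**, data center $i$ knows its marginal cost of serving client $c$:
$$\pi_{ic}=\min_{j\in J_i}\big(p_{jc}+\Psi_j'(z_j)\big).\tag{3}$$
The mapping system can use these numbers in an accelerated gradient method [10], [11], in place of its best response. A round still consists of at most one **ROUTING** solve per data center and one convex problem over $Y$. The mapping system now receives only the $\pi_{ic}$. It needs no routing decisions, link loads or capacities.

**Theorem 2:** *Suppose **JOINT** is feasible and normalized as in §III, and let $N=\max(|C|,3)$. With exactly solved subproblems and $0<\varepsilon<1$, the momentum variant in Appendix D finds $\varepsilon$-optimal decisions in $O\big(m\sqrt{d\log N}\,\log^2(2m/\varepsilon)\big)$ rounds.*

**Local retuning needs linearly many rounds.** Call a scheme *link-local* if it alternates **ROUTING** and **MAPPING** under two rules.

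- Before each half-round, each link chooses a finite convex penalty. The choice is a deterministic function of $m$, $d$, the time, its own capacity and cost, and its own load history.
- If a subproblem separates into independent pieces, ties within a piece are broken deterministically from that piece's data.

With such tie-breaking, the algorithm of §IV is link-local. The momentum variant is not.

**Proposition 1:** *For every even $m$, there are two feasible instances with $d=2$ and two usable links per client that have the following property. Start any link-local scheme from even splits and run it for $t<m/4$ rounds. On at least one instance, its overload exceeds $1/(2m)$.*

*Proof.* Let $m=2n$. Data center $i$ owns links $2i-1$ and $2i$. Client $k\in\{1,\dots,m-1\}$ has volume $v=1/(m-1)$ and may use links $k$ and $k+1$. There are no costs or policies. All capacities equal $v$, except that $\mathrm{cap}_1=0$ in the first instance and $\mathrm{cap}_m=0$ in the second. Both instances are feasible.

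Routing controls the splits of odd clients, and mapping controls those of even clients. Each half-round therefore separates into one piece per controlled client. The new split of client $k$ depends only on the histories of clients $k-1,k,k+1$ and the data of links $k,k+1$. By induction, after $\tau$ half-rounds every client with $\tau<k<m-\tau$ has the same history in both instances. Since $2t<n$, this includes client $n$.

If client $n$ sends at least $v/2$ over link $n$, then links $1,\dots,n$ carry at least $(n-\frac12)v$. Their total capacity in the first instance is $(n-1)v$. Otherwise, the same argument applies to links $n+1,\dots,m$ in the second instance. The overload is at least $v/2>1/(2m)$. ∎

## VI. Related Work

**Mapping and routing.** The model and the two subproblems come from [1]. Xu and Li [2] and Feng *et al.* [3] apply the alternating direction method of multipliers (ADMM) to the joint variables. They allow nonlinear client utilities, which we do not. The rates in [3] are $O(1/t)$ in general, and linear with an instance-dependent ratio under curvature and smoothness assumptions. Sarkar and Krishnamachari [12] study a related pricing scheme; they prove that its feasible fixed points are optimal and evaluate convergence empirically.

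**Multiplier methods.** The closest analysis is that of Hong and Luo [4]. We borrow their use of a small multiplier step and of a potential combining primal and dual gaps. They treat convex blocks with fixed stiffness, and obtain a linear rate from instance-dependent error bounds. Our blocks are coupled bilinearly, and our contraction comes from comparing two potentials over a sweep. Varying a splitting parameter over a geometric range goes back to Peaceman and Rachford [13].

**Bounds from network structure.** For totally unimodular linear programs, Hinder [6] gives an iteration bound polynomial in the dimensions and in the magnitude of the data. Cole *et al.* [5] obtain a bound polynomial in the dimensions and cubic in the logarithm of the data and the accuracy. Here the dimensions grow with $|C|$. Like [5] and the proximity arguments of Hochbaum and Shanthikumar [14], we use conformal decompositions. We avoid dependence on $|C|$ by measuring movement in an $\ell_1$ norm over clients. An exact best response does at least as well as a gradient step in that norm.

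**Central coordination.** A single party can solve **JOINT** as a convex-cost flow problem. A coordinator can also run a cutting-plane method [15] on the $m$ link prices and mix the stored responses, using about $m\log(m/\varepsilon)$ queries. Our bounds do not improve on these approaches, in which one party determines both decisions.

## VII. Conclusion

Mapping and routing can remain separate best-response systems and still approach the capacity-constrained optimum at a rate independent of the number of clients. It suffices for each link to average its marginal penalty and follow a common stiffness schedule. Our constants are conservative, and the bounds do not explain the 3–6 iterations observed in [1]. For link-local schemes with bounded $d$, it remains open whether the dependence on $m$ is linear or quadratic, and whether one factor of $\log(1/\varepsilon)$ suffices.

## Appendix A. Exchanging Traffic

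Unmarked norms are Euclidean. For differences of mappings we use
$$\|y\|_Y^2=\sum_i\Big(\sum_c|y_{ic}|\Big)^2.$$
The set $Y$ has diameter at most 2 in this norm. Put
$$H=2m\sqrt d,\qquad \ell=(4m+2)\sqrt m.$$
Then $36\le\ell^2\le36m^3$, and $\varphi(w)=\sum_j\varphi_j(w_j)$ is $\ell$-Lipschitz. By (2), $|\Psi_j'|\le4m+2$. The price update therefore keeps $\|\lambda\|\le\ell$.

A *state* is a pair $u=(x,w)\in X\times\mathbb R^m$. Its *residual* is $r(u)=z(x)-w$. For given $\lambda$ and $\rho$, let
$$L(u)=\langle p,x\rangle+\varphi(w)+\langle\lambda,r(u)\rangle+\frac\rho2\|r(u)\|^2 .$$
Thus $F(x)=\min_wL(x,w)$. Let $u^*$ minimize $L$, and write $g=L(u^*)$ and $s=r(u^*)$.

The map $r$ is linear and $L-\frac\rho2\|r\|^2$ is convex. Hence, if $u^\circ$ minimizes $L$ over a convex set of states, every $u$ in that set satisfies
$$L(u)\ge L(u^\circ)+\frac\rho2\|r(u)-r(u^\circ)\|^2.\tag{4}$$

**Lemma 1:** *For any states $u=(x,w)$ and $u'$, there are states $\bar u=(\bar x,\bar w)$ and $\tilde u$, both coordinatewise between $u$ and $u'$, such that*
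$$\bar u+\tilde u=u+u',\qquad r(\bar u)=r(u'),\qquad r(\tilde u)=r(u),$$
*and, for every link $j$,*
$$\sum_c|\bar x_{jc}-x_{jc}|\le2\|r(u)-r(u')\|_1 .$$

*Proof.* Form a graph whose nodes are the clients, the links, the data centers and a sink. An arc $c\to j$ carries $x_{jc}$. For $j\in J_i$, two parallel arcs $j\to i$ carry $w_j$ and $r_j$. An arc from $i$ to the sink carries $\sum_cy_{ic}$. Every state is a signed flow with supply $v_c$ at each client, so $u'-u$ defines a circulation.

By flow decomposition [16], this circulation is a sum of flows on simple cycles, each agreeing with it in sign on every arc used. Add to $u$ the cycles that use an $r$-arc to obtain $\bar u$. Add to $u$ the other cycles to obtain $\tilde u$.

On every arc, both flows lie between those of $u$ and $u'$. They therefore satisfy nonnegativity of $x$ and the mapping policies. They also have the stated sum and residuals. The cycles that use an $r$-arc have total weight at most $\|r(u)-r(u')\|_1$, and each uses at most two arcs at node $j$. This gives the last bound. ∎

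**Lemma 2:** *For every state $u=(x,w)$ there is a state $\bar u=(\bar x,\bar w)$ with*
$$L(\bar u)\le L(u)-\frac\rho2\|r(u)-s\|^2,\qquad \|y(\bar x)-y(x)\|_Y\le H\|r(u)-s\|.$$

*Proof.* Apply Lemma 1 with $u'=u^*$. Each term of $L$ is a convex function of the flow on one arc, so $L(\bar u)+L(\tilde u)\le L(u)+g$. By (4), $L(\tilde u)\ge g+\frac\rho2\|r(u)-s\|^2$. This proves the first claim. For the second,
$$\|y(\bar x)-y(x)\|_Y^2\le4\sum_i|J_i|^2\,\|r(u)-s\|_1^2\le4dm^2\|r(u)-s\|^2.\qquad∎$$

We measure the quality of $x\in X$ by
$$\mathrm{err}(x)=\mathrm{obj}(x)+(4m+1)\,\mathrm{over}(x)-\mathrm{OPT}.$$

**Lemma 3:** *For every $x\in X$ there is a feasible $\bar x$ with $\|\bar x-x\|_1\le2m\,\mathrm{over}(x)$. Moreover, $\mathrm{err}(x)\ge\mathrm{over}(x)$, so $x$ is $\mathrm{err}(x)$-optimal. If $\|\lambda\|\le\ell$, then every state $u=(x,w)$ satisfies*
$$\mathrm{err}(x)\le L(u)-\mathrm{OPT}+2\ell^2/\rho,\tag{5}$$
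*and*
$$0\le\mathrm{OPT}-g\le2\ell^2/\rho.\tag{6}$$

*Proof.* Apply Lemma 1 to $(x,\min(z(x),\mathrm{cap}))$ and $(x',z(x'))$, where $x'$ is feasible. Then $z(\bar x)=\bar w\le\mathrm{cap}$, and the distance bound follows. Since obj is 2-Lipschitz in $\ell_1$,
$$\mathrm{OPT}\le\mathrm{obj}(\bar x)\le\mathrm{obj}(x)+4m\,\mathrm{over}(x).\tag{7}$$
Hence $\mathrm{err}(x)\ge\mathrm{over}(x)$.

For a state $u$ with residual $r$,
$$\mathrm{err}(x)+\mathrm{OPT}=\langle p,x\rangle+\varphi(z(x))\le L(u)+2\ell\|r\|-\frac\rho2\|r\|^2\le L(u)+\frac{2\ell^2}\rho .$$
This is (5). Taking $u=u^*$ gives the upper bound in (6). For the lower bound, an optimum of **JOINT** with zero residual has $L=\mathrm{OPT}$. ∎

## Appendix B. Progress in One Round

Fix $\lambda$ and $\rho$. Let $V(y)=\min\{F(x):x\ge0,\ y(x)=y\}$ be the value of **ROUTING**.

**Lemma 4:** *Let **ROUTING** at $y$ return $\beta$, with marginal costs $\pi$ as in (3). For all $y'\in Y$,*
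$$V(y)+\langle\pi,y'-y\rangle\le V(y')\le F(\beta y')\le V(y)+\langle\pi,y'-y\rangle+\frac\rho2\|y'-y\|_Y^2 .$$

*Proof.* Let $\hat x=\beta y$. The routing $\beta$ uses only links that attain the minimum in (3). This follows from first-order optimality when $y_{ic}>0$, and from step 1 when $y_{ic}=0$. Hence
$$\langle\nabla F(\hat x),x'\rangle\ge\langle\pi,y(x')\rangle\qquad\text{for all }x'\ge0,$$
with equality whenever $x'=\beta y'$, and in particular at $\hat x$. Convexity of $F$ gives the first inequality. The second holds by the definition of $V$.

Between $\hat x$ and $\beta y'$, the link loads at data center $i$ change by at most $\sum_c|y'_{ic}-y_{ic}|$ in $\ell_1$ norm. Thus $\|z(\beta y')-z(\hat x)\|\le\|y'-y\|_Y$. The third inequality follows because each $\Psi_j'$ is $\rho$-Lipschitz. ∎

**Lemma 5:** *Let $u^-$ be any state whose mapping $y$ is the input to a round. Let $u^+$ consist of the traffic after step 2 and its targets from (1). Put $\delta=L(u^-)-L(u^+)$. Then*
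$$\sigma\rho\|r(u^+)-s\|^2\le\delta/10,\tag{P1}$$
$$L(u^+)-g\le2\rho.\tag{P2}$$

*Proof.* Let $\hat u$ consist of the traffic after step 1 and its targets. Then
$$L(u^-)\ge L(\hat u)=V(y)\ge L(u^+).$$
Take any state $\bar u$ with mapping $\bar y$, and any $\tau\in[0,1]$. Step 2 could have chosen $y+\tau(\bar y-y)$. Lemma 4 and the bound $V(\bar y)\le L(\bar u)$ give
$$L(u^+)\le L(\hat u)+\tau\big(L(\bar u)-L(\hat u)\big)+\frac{\rho\tau^2}2\|\bar y-y\|_Y^2 .\tag{8}$$
Taking $\bar u=u^*$ and $\tau=1$ proves (P2).

Next take $\bar u$ from Lemma 2 applied to $\hat u$, and $\tau=1/(2H^2)$. Then (8) yields
$$\rho\|r(\hat u)-s\|^2\le8H^2\delta .$$
The state $u^+$ minimizes $L$ over the convex set $\{(\beta y',w):y'\in Y,\ w\in\mathbb R^m\}$, which contains $\hat u$. By (4),
$$\rho\|r(\hat u)-r(u^+)\|^2\le2\delta.$$
The triangle inequality and $H\ge2$ now give
$$\rho\|r(u^+)-s\|^2\le2(2H+1)^2\delta\le\tfrac{25}2H^2\delta=50dm^2\delta .$$
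Since $\sigma=1/(500dm^2)$, this is (P1). ∎

*Remark.* Lemma 4 also holds for any fixed convex penalties with $\rho$-Lipschitz derivatives. The optimality gap $E_t$ of the fixed-penalty alternation then satisfies $E_{t+1}\le(1-\tau)E_t+2\rho\tau^2$. The Frank–Wolfe choice $\tau=2/(t+2)$ [17] gives $E_t\le8\rho/(t+2)$ for $t\ge1$. This matches the second example of §II.

## Appendix C. Progress over a Sweep

A subscript $t$ refers to the prices and stiffness of round $t$. Let $u_t=(x_t,w_t)$ be the state produced in round $t$, where $w_t$ holds the targets for $x_t$. Write $r_t=r(u_t)$. Let $u_{-1}$ be the initial traffic with zero residual. By (2), the price update reads
$$\lambda_{t+1}=\lambda_t+\sigma\rho_tr_t.$$

**Lemma 6:** *Run the schedule and the price update with any integer $T\ge4$ and $\sigma=1/T$. Suppose every round $t$ satisfies (P1) and (P2) with $u^-=u_{t-1}$ and $u^+=u_t$. Then $\mathrm{err}(x_{t_k})\le52\,\ell^2\,2^{-k}$.*

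*Proof.* Define
$$U_t=L_t(u_{t-1})-\mathrm{OPT},\qquad D_t=\mathrm{OPT}-g_t,\qquad h_t=U_t+D_t .$$
The traffic error $h_t$ and the price error $D_t$ are nonnegative. Put $a_t=\sigma\rho_t\|r_t\|^2$ and $\delta_t=L_t(u_{t-1})-L_t(u_t)$. By (P1), $\delta_t\ge0$.

*Step 1: the effect of retuning.* The schedule has $\rho_{t+1}=(1+\nu)\rho_t$ with $|\nu|\le\sigma/2$. For any state $u$ with residual $r$,
$$L_{t+1}(u)=L_t(u)+\sigma\rho_t\langle r_t,r\rangle+\frac{\nu\rho_t}2\|r\|^2.\tag{9}$$
Taking $u=u_t$ gives
$$U_{t+1}\le U_t-\delta_t+\tfrac54a_t.\tag{10}$$
For general $u$, (4) and (9) give
$$\frac{L_{t+1}(u)-g_t}{\rho_t}\ge\frac12\|r-s_t\|^2+\sigma\langle r_t,r\rangle-\frac\sigma4\|r\|^2 .$$
Use the two inequalities
$$\|r\|^2\le2\|s_t\|^2+2\|r-s_t\|^2,\qquad \sigma\langle r_t,r-s_t\rangle\ge-\sigma^2\|r_t\|^2-\tfrac14\|r-s_t\|^2.$$
The remaining coefficient of $\|r-s_t\|^2$ is $\frac14-\frac\sigma2\ge0$. The right side is therefore at least
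$$\sigma\langle r_t,s_t\rangle-\frac\sigma2\|s_t\|^2-\sigma^2\|r_t\|^2=\Big(\frac\sigma2-\sigma^2\Big)\|r_t\|^2-\frac\sigma2\|r_t-s_t\|^2 .$$
Minimize over $u$, and use $\sigma\le\frac14$ and (P1). We obtain
$$D_{t+1}\le D_t-\tfrac14a_t+\tfrac1{20}\delta_t.\tag{11}$$

*Step 2: two potentials.* Let
$$A_t=h_t+4D_t=U_t+5D_t,\qquad B_t=h_t+16D_t=U_t+17D_t .$$
By (10) and (11),
$$A_{t+1}\le A_t-\tfrac34\delta_t,\qquad B_{t+1}\le B_t-\tfrac3{20}\delta_t-3a_t.$$
Both potentials are nonincreasing.

*Step 3: one sweep.* Let $t$ be the round of sweep $k$ with $\rho_t=2^{-k}$. By (P2), $h_t-\delta_t\le2\cdot2^{-k}$. Hence
$$A_{t_k}\le A_{t+1}\le h_t+4D_t-\tfrac34\delta_t=\tfrac14B_t+\tfrac34(h_t-\delta_t)\le\tfrac14B_{t_{k-1}}+\tfrac32\,2^{-k},$$
where $t_0=0$. In round $t_k$ the stiffness is $2^k$, so (6) gives $D_{t_k}\le2\ell^22^{-k}$. Therefore
$$B_{t_k}=A_{t_k}+12D_{t_k}\le\tfrac14B_{t_{k-1}}+25\,\ell^2\,2^{-k}.\tag{12}$$

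*Step 4: all sweeps.* Initially $U_0=\mathrm{err}(x_{-1})\le4+(4m+1)\le\ell^2$ and $D_0\le2\ell^2$. Thus $B_0\le50\ell^2$. Induction using (12) gives $B_{t_k}\le50\ell^22^{-k}$. Finally,
$$L_{t_k}(u_{t_k})-\mathrm{OPT}\le U_{t_k}\le B_{t_k},$$
and (5) adds $2\ell^22^{-k}$. ∎

**Proof of Theorem 1.** Lemma 5 verifies the hypotheses of Lemma 6. Since $52\ell^2\le2000m^3$, Lemma 3 gives the stated accuracy. Also $t_k\le6Tk^2=3000dm^2k^2$. Take $k=\lceil\log_2(2000m^3/\varepsilon)\rceil$. ∎

**Proof of Corollary 1.** (a) Let $\eta=\min\{\gamma,\varepsilon/(4m^2+1)\}$, and lower every capacity by $\eta$. The original optimum overloads the new instance by at most $m\eta$. By (7), the new optimal value is at most $\mathrm{OPT}+4m^2\eta$. An $\eta$-optimal point of the new instance thus respects the original capacities and costs at most $\mathrm{OPT}+\varepsilon$.

(b) By integrality of network flows [16], every vertex of the feasible polytope has coordinates in $\frac1Q\mathbb Z$. Every vertex other than the optimum $x^{\rm opt}$ therefore costs at least $\mathrm{OPT}+1/Q^2$.

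Run enough sweeps that Lemma 6 gives $\mathrm{err}(x)\le\eta=1/(5Q(m+Q^2))$. Lemma 3 and (7) give a feasible $\bar x$ with $\|\bar x-x\|_1\le2m\eta$ and cost at most $\mathrm{OPT}+\eta$. Write $\bar x$ as a convex combination of vertices. Those other than $x^{\rm opt}$ have total weight at most $Q^2\eta$. Hence
$$\|x-x^{\rm opt}\|_1\le2(m+Q^2)\eta<1/(2Q),$$
and rounding recovers both $x^{\rm opt}$ and its mapping. ∎

## Appendix D. The Momentum Variant

Use the schedule and price update of §IV with $T=120$. Replace steps 1 and 2 by the following *stage* of several rounds, during which $\lambda$ and $\rho$ stay fixed. The schedule advances once per stage.

**Geometry.** Let $y$ be the mapping at the start of the stage. Put $q=1+1/\ln N$ and $\Gamma=e^2\ln N$. Define
$$\omega(y')=\frac\Gamma2\sum_i\|y'_{i\cdot}-y_{i\cdot}\|_q^2,\qquad \psi(y')=\mu\|y'-y\|_Y^2,\qquad \mu=\frac{\rho}{16H^2}.$$
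For $1<q\le2$, the function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$ [18]. In dimension at most $N$ we have $\|\cdot\|_q\le\|\cdot\|_1\le e\|\cdot\|_q$. The Bregman divergence $\mathcal B$ of $\omega$ therefore satisfies
$$\mathcal B(y',y'')\ge\tfrac12\|y'-y''\|_Y^2,\qquad \mathcal B(y',y)=\omega(y')\le\tfrac\Gamma2\|y'-y\|_Y^2 .$$

**The stage.** We apply the accelerated scheme of [11] to $R=V+\psi$. Let $S=\lceil H\sqrt{32\Gamma}\rceil$ and $y^0=\zeta^0=y$. Let $\theta_0=1$, and define $\theta_{n+1}>0$ by $(1-\theta_{n+1})/\theta_{n+1}^2=1/\theta_n^2$. Then $\theta_n\le2/(n+2)$. For $n=0,\dots,S-1$:

1. The data centers solve **ROUTING** at $\xi^n=(1-\theta_n)y^n+\theta_n\zeta^n$ and return $\pi^n$.
2. The mapping system computes
$$\zeta^{n+1}=\arg\min_{\zeta\in Y}\ \langle\pi^n,\zeta\rangle+\psi(\zeta)+\theta_n\rho\,\mathcal B(\zeta,\zeta^n),$$
and sets $y^{n+1}=(1-\theta_n)y^n+\theta_n\zeta^{n+1}$.

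A final **ROUTING** solve at $y^S$, together with its targets, gives the state $u^+$. Thus $L(u^+)=V(y^S)$.

**Proof of Theorem 2.** By Lemma 4, the convex function
$$R_n(\zeta)=V(\xi^n)+\langle\pi^n,\zeta-\xi^n\rangle+\psi(\zeta)$$
is at most $R$ on $Y$. For every $y'\in Y$,
$$\begin{aligned}
R(y^{n+1})&\le R_n(y^{n+1})+\tfrac{\rho}2\theta_n^2\|\zeta^{n+1}-\zeta^n\|_Y^2\\
&\le(1-\theta_n)R(y^n)+\theta_n\big[R_n(\zeta^{n+1})+\theta_n\rho\,\mathcal B(\zeta^{n+1},\zeta^n)\big]\\
&\le(1-\theta_n)R(y^n)+\theta_nR(y')+\theta_n^2\rho\big[\mathcal B(y',\zeta^n)-\mathcal B(y',\zeta^{n+1})\big].
\end{aligned}$$
The first line uses the upper bound of Lemma 4. The last uses the optimality of $\zeta^{n+1}$ and the three-point identity for $\mathcal B$.

Subtract $R(y')$, divide by $\theta_n^2$, and sum over $n$. This gives
$$R(y^S)-R(y')\le\theta_{S-1}^2\rho\,\mathcal B(y',y)\le\mu\|y'-y\|_Y^2.$$
With $b=\|y^S-y\|_Y$, we conclude that
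$$L(u^+)+\mu b^2\le V(y')+2\mu\|y'-y\|_Y^2\qquad\text{for all }y'\in Y.\tag{13}$$

Let $\delta=L(u^-)-L(u^+)$, where $u^-$ is the state before the stage. Taking $y'=y$ in (13) gives $\mu b^2\le\delta$. Taking $y'$ to be the mapping of $u^*$ gives $L(u^+)-g\le8\mu\le2\rho$, which is (P2).

Finally, put $\Delta=\|r(u^+)-s\|$, and take for $y'$ the mapping supplied by Lemma 2 at $u^+$. Then
$$\frac\rho2\Delta^2+\mu b^2\le2\mu(H\Delta+b)^2\le\frac\rho4\Delta^2+4\mu b^2 .$$
Thus $\rho\Delta^2\le12\mu b^2\le12\delta$, which is (P1) for $\sigma=1/120$.

Lemma 6 now applies with stages in place of rounds. By Lemma 3, $O(\log^2(2m/\varepsilon))$ stages give $\varepsilon$-optimal decisions. Each stage takes $S+1=O(m\sqrt{d\log N})$ rounds. ∎
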